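\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xmpl}[thm]{Example}

\title{Coalitions of Maximal Gain in the\\ Knaster Gain Game with Many Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) studied collusion when the Knaster procedure assigns one object among $n$ agents whose valuations are not all equal. A most profitable coalition can then be found by sorting. It has at most $n/2+1$ members, and at most $\lceil\sqrt n\rceil$ if profit is measured per capita. We determine how far these results extend when one coalition colludes on $m$ additively valued objects. For all $n\ge3$ and $m\ge 1$, and for both criteria, we find the exact largest size of an optimal coalition and construct valuations that attain it. As $m$ grows, the two sizes rise to $\lfloor(2n+2)/3\rfloor$ and $\lfloor n/2\rfloor+1$. An optimal coalition can be computed in time $2^m$ times a polynomial, and the base $2$ is best possible under the Set Cover Conjecture. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme, and for coalitions of prescribed size the best polynomial-time approximation ratio is exactly $1-1/e$. Finally, with two objects, the only agent with positive Shapley value may be the only one who belongs to no optimal coalition.
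\end{abstract}

\section{Introduction}
\label{intro}

Fragnelli and Marina (2009) observed that completely risk-averse agents can manipulate the procedure of Knaster (1946) at no risk, by all declaring the highest of their true valuations. Briata, Dall'Aglio and Fragnelli (2012) modelled the resulting gains as a cooperative game. Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017), henceforth BDDF, computed the Shapley value of the gain game for one object and described its coalitions of maximal gain. Here we establish how far that description can be carried when an estate of several objects is divided.

With one object, an optimal coalition can be formed by the agent with the highest valuation and some of the agents with the lowest ones. BDDF show that its size is at most $\lfloor n/2\rfloor+1$ for the total gain and at most $\lceil\sqrt n\rceil$ for the per-capita gain. Their reason for treating one object is additivity, and payoffs, gains and Shapley values do add up over the objects. Their results also settle the case in which a separate coalition forms for each object. If a single agreement covers the whole estate, however, a sum of gain games has to be maximized, and the agents are ranked differently in each of them.

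Our main result gives the exact largest size of an optimal coalition in this setting, for any $n\ge3$ agents, not all alike, and any number $m$ of objects. The extremal examples use three kinds of agents. If $m/n\to\mu$ as $n\to\infty$, the largest fraction of the agents that an optimal coalition can contain tends to
\begin{equation}
\label{limits}
\min\left\{\frac{1-\mu+\sqrt{1+6\mu+\mu^2}}{4},\ \frac23\right\}
\quad\mbox{and}\quad
\min\left\{\max\Big\{\frac{\sqrt\mu}{1+\sqrt\mu},\ \mu\Big\},\ \frac12\right\}
\end{equation}
for the total and the per-capita gain, respectively. When $m=o(n)$, the per-capita size is asymptotic to $\sqrt{mn}$. We then prove lower bounds, under standard complexity assumptions, for the problem of finding such a coalition. Two of them are matched by algorithms.

We know of no earlier bounds on the size of optimal coalitions, or on the cost of finding them, for more than one object. Corradi and Corradi (2011) examine manipulation and collusion in variants of the procedure. Huang, Tao, Yang and Zhou (2025) give tight bounds on the gain from collusion in three fair division mechanisms without money, where the size of the coalition is a given parameter. Our computational results build on known algorithms and hardness theorems for covering problems, which are credited where they are used.

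Section \ref{basic} defines the game. Section \ref{size} presents the exact sizes and the extremal valuations, and Section \ref{computing} deals with computation. Section \ref{shapley} compares optimal coalitions with the Shapley value, and Section \ref{concl} lists open questions. The proof of the main theorem is completed in the Appendix.

\section{Notation and Basic Definitions}
\label{basic}

\subsection{Knaster procedure for many objects}

Let $N=\{1,\dots,n\}$, with $n\ge3$, be a set of agents with equal rights on $m\ge1$ objects. Agent $i$ values object $k$ at $v_{ik}\ge0$, and utilities are additive in objects and money. We call the matrix $(v_{ik})$ a {\em profile}. Each object goes to an agent who declares the highest value for it, and compensations that sum to zero are paid. If the declarations are $(z_{jk})$, a truthful agent $i$ ends with the payoff
\begin{equation}
\label{payoff}
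\sum_{k=1}^m\Big(\frac{z_{ik}}n+\frac1n\max_{j\in N}z_{jk}-\frac1{n^2}\sum_{j\in N}z_{jk}\Big).
\end{equation}

\subsection{Gain game and optimal coalitions}

For a nonempty coalition $S\subseteq N$ with $s=|S|$, put
\[
b_k^S=\max_{i\in S}v_{ik},\qquad F(S)=\sum_{k=1}^m b^S_k,\qquad w_i=\sum_{k=1}^m v_{ik},
\]
\[
D(S)=\sum_{k=1}^m\sum_{i\in S}(b_k^S-v_{ik})=sF(S)-\sum_{i\in S}w_i .
\]
In the collusion of Fragnelli and Marina (2009), all members of $S$ declare $b^S_k$ for object $k$. If they win the object, they give it to a member who values it most. The highest declarations do not change, and neither does the sum of all payoffs. By \eqref{payoff}, each outsider loses $D(S)/n^2$. The {\em total gain} and the {\em per-capita gain} of $S$ are therefore
\[
v_g(S)=\frac{n-s}{n^2}\,D(S),\qquad v_{pc}(S)=\frac{v_g(S)}{s},
\]
whatever the outsiders declare. With $v_g(\varnothing)=0$, the game $v_g$ is the sum of the gain games that BDDF associate with the individual objects.

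To handle both criteria together, we set $\rho(x)=n-x$ for the total gain and $\rho(x)=(n-x)/x$ for the per-capita gain. A coalition is {\em optimal} if it maximizes $\rho(s)D(S)$. A profile is {\em nontrivial} if its rows are not all equal. In that case some pair has positive gain, so every optimal coalition satisfies $D(S)>0$ and $2\le s\le n-1$.

\begin{defn}
We denote by $s^*(n,m)$ the largest size of a coalition that is optimal for the total gain in some nontrivial profile with $n$ agents and $m$ objects. We define $s^{**}(n,m)$ in the same way for the per-capita gain.
\end{defn}

\section{The Size of Optimal Coalitions}
\label{size}

The following theorem determines both quantities.

\begin{thm}
\label{main}
Let $n\ge3$ and $m\ge1$. For $s\in\{2,\dots,n-1\}$ write $t=\min\{m,s\}$.
\begin{enumerate}[a)]
\item $s^*(n,m)$ is the largest such $s$ for which
\begin{equation}
\label{total}
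(s-1)(s-2)\le(n-s)(s+t-2).
\end{equation}
\item $s^{**}(n,m)$ is the largest such $s$ for which both
\begin{gather}
\label{pc1}
s(s+t-2)\le nt,\\
\label{pc2}
\max_{x\in\{1,\dots,s-t+1\}}\frac{(n-x)(x-1)}{x}\le t\,\frac{(n-s)(n-s+1)}{s(s-1)} .
\end{gather}
\end{enumerate}
\end{thm}
\begin{proof}
The proof, which rests on Lemmas \ref{average} and \ref{construct} below, is in the Appendix.
\end{proof}

For $m=1$ we recover $s^*=\lfloor n/2\rfloor+1$, and \eqref{pc1} becomes the inequality $s(s-1)\le n$ that underlies the per-capita bound of BDDF. Conditions \eqref{total} and \eqref{pc1} express that it does not pay to expel one member. Condition \eqref{pc2} has a different origin: a coalition may gain per capita by expelling, all at once, every one of its highest bidders but one.

\begin{xmpl}
Take nine agents and three objects. Three agents have the valuations $(7,4,4)$, $(4,7,4)$, $(4,4,7)$, three have $(4,4,4)$, and three have $(0,0,0)$. The largest values of $81\,v_g(S)$ for $s=2,\dots,8$ are $105$, $180$, $225$, $240$, $243$, $180$, $99$. So the optimal coalition has six members, while with one object it could have at most five. For $n=100$ the theorem gives the following values.
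\begin{center}
\begin{tabular}{|c||ccccccc|}\hline
$m$ & $1$&$2$&$5$&$10$&$25$&$50$&$100$\\ \hline\hline
$s^*(100,m)$ & $51$&$51$&$52$&$54$&$59$&$64$&$67$\\ \hline
$s^{**}(100,m)$ & $10$&$14$&$20$&$26$&$36$&$50$&$51$\\ \hline
\end{tabular}
\end{center}
\end{xmpl}

The idea of the proof is to replace the $nm$ valuations by two real parameters $g$ and $u$. Given integers $t\ge1$ and $r\ge0$, let $\mathcal R=\{1,\dots,t\}\times\{0,\dots,r\}$, and define
\[
L(a,b)=(a+b)(a-1)\,g+b\,u,\qquad p(a,b)=\rho(a+b)\,L(a,b).
\]
The first lemma shows that the subcoalitions of any coalition do at least as well as $L$ indicates. Its inequality \eqref{sampling} is a variant of the usual sampling bounds for submodular functions (see Feige, Mirrokni and Vondr\'ak, 2011).

\begin{lem}
\label{average}
Let $S$ be a nonempty coalition in any profile, and let $t=\min\{m,s\}$ and $r=s-t$. There are real numbers $g$ and $u$ such that $D(S)=L(t,r)$ and such that, for every $(a,b)\in\mathcal R$, some $S'\subseteq S$ of size $a+b$ has $D(S')\ge L(a,b)$.
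\end{lem}
\begin{proof}
Choose $T\subseteq S$ of size $t$ that contains, for each object, a member of $S$ who values it most. Then $F(T)=F(S)$. Let $\bar w$ be the mean of the $w_i$ over $T$. Define $u$ so that their mean over $S\setminus T$ is $\bar w-u$, with $u=0$ if $r=0$. Define $g$ by $F(T)=\bar w+(t-1)g$, with $g=0$ if $t=1$. Then
\[
D(S)=s\big(\bar w+(t-1)g\big)-t\bar w-r(\bar w-u)=L(t,r).
\]

Let $A$ be a uniformly random subset of $T$ of size $a\ge1$. We claim that
\begin{equation}
\label{sampling}
\E F(A)\ge\bar w+(a-1)g .
\end{equation}
This is clear for $t=1$, so let $t\ge2$. For object $k$ fix $j\in T$ with $v_{jk}=b^T_k$, and let $b^T_k-\delta_k$ be the mean of $v_{ik}$ over $i\in T\setminus\{j\}$. If $j\in A$, then $b^A_k=b^T_k$. Conditionally on $j\notin A$, the set $A$ is uniform in $T\setminus\{j\}$, and $b_k^A$ is at least the mean of $v_{ik}$ over $A$. Hence $\E\, b^A_k\ge b^T_k-(1-a/t)\delta_k$, with equality for $a=1$. Summing over $k$,
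\[
\E F(A)\ge F(T)-(t-a)\,\frac1t\sum_k\delta_k .
\]
The equality for $a=1$ shows that $\frac1t\sum_k\delta_k=g$, and \eqref{sampling} follows.

Finally, let $B$ be a uniformly random subset of $S\setminus T$ of size $b$. Since $F(A\cup B)\ge F(A)$,
\[
\E D(A\cup B)\ge(a+b)\big(\bar w+(a-1)g\big)-a\bar w-b(\bar w-u)=L(a,b). \qedhere
\]
\end{proof}

The second lemma constructs profiles in which the first one loses nothing. Let $0\le g\le u$, $1\le t\le m$ and $s=t+r\le n-1$. Nobody values the objects $t+1,\dots,m$, and the agents are of three kinds:
\begin{itemize}
\item $n-s$ {\em ordinary} agents value each of the objects $1,\dots,t$ at $(u-g)/t$;
\item $t$ {\em specialists} have the same valuations, except that the $k$-th specialist values object $k$ at $(u-g)/t+g$;
\item $r$ {\em indifferent} agents value every object at $0$.
\end{itemize}

\begin{lem}
\label{construct}
If $p(t,r)>0$ and $p(a,b)\le p(t,r)$ for all $(a,b)\in\mathcal R$, then this profile is nontrivial and has an optimal coalition with at least $s$ members.
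\end{lem}
\begin{proof}
A coalition of indifferent agents has $D=0$. Consider any other coalition, with $x$ members, of whom $a$ are specialists and $b\le x-1$ are indifferent. It has $F=u-g+ag$, and so
\[
D=x(u-g+ag)-au-(x-a-b)(u-g)=a(x-1)g+b(u-g).
\]
For fixed $x$ this is nondecreasing in $a$ and in $b$, and it equals $L(a,b)$ when $a+b=x$. If $x\le s$, there is $(a',b')\in\mathcal R$ with $a'\ge a$, $b'\ge b$ and $a'+b'=x$. Then $\rho(x)D\le p(a',b')\le p(t,r)$. The specialists and the indifferent agents together form a coalition of size $s$ with $\rho(s)D=p(t,r)>0$, and no smaller coalition does better.
\end{proof}

We now draw explicit formulas from the theorem. They imply the limits \eqref{limits}.

\begin{cor}
\label{explicit}
\begin{enumerate}[a)]
\item For all $n\ge3$ and $m\ge1$,
\[
s^*(n,m)=\left\lfloor\min\left\{\frac{n-m+5+\sqrt{(n-m+5)^2+8n(m-2)-16}}{4},\ \frac{2n+2}3\right\}\right\rfloor .
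\]
\item $s^{**}(n,m)\le\lfloor n/2\rfloor+1$, with equality if $m\ge\lfloor n/2\rfloor+1$.
\item Let $\bar m=\min\{m,n/2\}$. As $n\to\infty$, uniformly in $m$,
\[
s^{**}(n,m)=(1+o(1))\max\left\{\frac{n\sqrt{\bar m}}{\sqrt n+\sqrt{\bar m}},\ \bar m\right\}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
a) Inequality \eqref{total} holds if and only if it holds both with $m$ and with $s$ in place of $t$. The first condition is $2s^2-(n-m+5)s+2-n(m-2)\le0$. It is true at $s=2$, so for $s\geq 2$ it says that $s$ does not exceed the larger root. The second condition is $s-2\le2(n-s)$.

b) Since $t\le s$, inequality \eqref{pc1} gives $n\ge s+s(s-2)/t\ge2s-2$. When $s\le m$, \eqref{pc1} is equivalent to $n\ge 2s-2$, and the left side of \eqref{pc2} vanishes.

c) The proof of b) shows that $\min\{m,\lfloor n/2\rfloor+1\}\le s^{**}\le n/2+1$, which settles the case $m\ge n/2$. Let $m<n/2$ and $y=n\sqrt m/(\sqrt n+\sqrt m)$. Then $m(n-y)^2=ny^2$ and $y\ge\sqrt n/2$.

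Suppose that $s=\lfloor y\rfloor$ exceeds $m$. From $ns^2\le m(n-s)^2$ we see that the right side of \eqref{pc2} is at least $n$, so \eqref{pc2} holds. We also get $s^2\le m(n-s)$, which implies \eqref{pc1}. Thus in every case $s^{**}\ge\max\{\lfloor y\rfloor,m\}$.

Conversely, fix $0<\varepsilon<1$ and let $(1+\varepsilon)\max\{y,m\}\le s\le n/2+1$. Then $t=m$ and $s-t\ge\varepsilon\sqrt n/2$. The choice $x=\lceil\varepsilon\sqrt n/2\rceil$ shows that the left side of \eqref{pc2} is at least $(1-o(1))n$. The right side is
\[
(1+o(1))\,\frac{m(n-s)^2}{s^2}\le(1+o(1))\,\frac n{(1+\varepsilon)^2}.
\]
So \eqref{pc2} fails once $n$ exceeds a bound that depends only on $\varepsilon$.
\end{proof}

The two terms in c) are equal when $m/n=(3-\sqrt5)/2\approx0.382$. Above this ratio, coalitions made only of specialists are asymptotically extremal. At any fixed positive ratio below it, indifferent agents make up a positive fraction of our extremal coalitions.

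The larger sizes are not an effect of ties. The next result measures how much gain can be lost by limiting the size of the coalition.

\begin{prop}
Let $\omega(y)=\rho(y)\,y(y-1)$ and $2\le x\le n-1$. In every profile, some coalition with at most $x$ members obtains at least the fraction
\[
\frac{\max\{\omega(y):y=2,\dots,x\}}{\max\{\omega(y):y=2,\dots,n\}}
\]
of the optimal gain. If $m=n$ and the profile is the identity matrix, no such coalition obtains more.
\end{prop}
\begin{proof}
We may assume that the profile is nontrivial and that an optimal coalition $S$ has $s>x$. Let $Y$ be a uniformly random subset of $S$ of size $y$, where $2\le y\le x$. For object $k$ fix $j\in S$ with $v_{jk}=b^S_k$. For $i\ne j$, the term $b^S_k-v_{ik}$ of $D(S)$ also occurs in $D(Y)$ whenever $i,j\in Y$. All terms are nonnegative, so $\E D(Y)\ge\frac{y(y-1)}{s(s-1)}D(S)$. Hence some $Y$ has $\rho(y)D(Y)\ge\frac{\omega(y)}{\omega(s)}\rho(s)D(S)$. For the identity matrix, every coalition $Y$ of size $y$ has $D(Y)=y(y-1)$.
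\end{proof}

In the worst case, then, coalitions that respect the bounds of BDDF secure a fraction $27/32+o(1)$ of the optimal total gain, and only a fraction $(4+o(1))/\sqrt n$ of the optimal per-capita gain.

\section{Computing an Optimal Coalition}
\label{computing}

With one object, sorting yields the best coalition of each size. We first record what can be done for many objects with rational valuations. Part a) below adapts the standard dynamic program over subsets for Set Cover. Part b) uses the theorem of Nemhauser, Wolsey and Fisher (1978): for a nondecreasing submodular function that vanishes on the empty set, the greedy algorithm attains at least $1-1/e$ times the maximum over the sets of a given size.

\begin{prop}
\label{algorithms}
For either criterion:
\begin{enumerate}[a)]
\item an optimal coalition can be found with $O(2^m m n^3)$ arithmetic operations;
\item given $s$, one can find in polynomial time a coalition of size $s$ whose gain is at least $1-1/e$ times the best gain for that size.
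\end{enumerate}
\end{prop}
\begin{proof}
a) Fix $s$. The largest value of $D(S)$ with $|S|=s$ is the maximum of
\[
s\sum_k v_{\tau(k),k}-\sum_{i\in S}w_i
\]
over the coalitions $S$ of size $s$ and the maps $\tau$ from the objects to $S$. Process the agents in order. Agent $i$ is either skipped or selected at cost $w_i$. If she is selected, each unassigned object $k$ in turn may be assigned to her, with reward $sv_{ik}$. At each step it suffices to keep the best value for each number of selected agents and each set of assigned objects. There are $O(nm)$ steps and $O(n2^m)$ states. We repeat this for every $s$.

b) For $j\in N$ and $A\subseteq N_j=\{i\ne j:w_i\le w_j\}$, let
\[
f_j(A)=s\big(F(A\cup\{j\})-w_j\big)+\sum_{i\in A}(w_j-w_i).
\]
The function $F$ is a sum of maxima, so $f_j$ is nondecreasing and submodular. Also $f_j(\varnothing)=0$, and $f_j(A)=D(A\cup\{j\})$ when $|A|=s-1$. Run the greedy algorithm for every $j$ with $|N_j|\ge s-1$ and keep the best outcome. One of these $j$ is a member with the largest $w_j$ in a best coalition of size $s$.
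\end{proof}

Neither the base $2$ nor the ratio $1-1/e$ can be improved, under the usual assumptions. We rely on one conjecture and two theorems.
\begin{itemize}
\item The {\em Set Cover Conjecture} (Cygan et al., 2016) implies that for no $\varepsilon>0$ can a minimum cover of $d$ elements, chosen among $q$ given sets, be found in time $(2-\varepsilon)^d(d+q)^{O(1)}$.
\item In {\em Maximum Coverage} one chooses $h$ of the given sets so as to cover as many elements as possible. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a constant ratio above $1-1/e$ (Feige, 1998).
\item There are constants $B\ge3$ and $\varepsilon_0>0$ with the following property. Given at most $Bh$ triples on $3h$ elements, it is NP-hard to distinguish the case in which $h$ of them are pairwise disjoint from the case in which at most $(1-\varepsilon_0)h$ are. This is the gap theorem for bounded 3-dimensional matching (Petrank, 1994).
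\end{itemize}

\begin{thm}
\label{hard}
Let $n$ and $m$ be part of the input. For either criterion:
\begin{enumerate}[a)]
\item under the Set Cover Conjecture, for no $\varepsilon>0$ can an optimal coalition be found in time $(2-\varepsilon)^m$ times a polynomial in the input size;
\item unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, given $s$, a coalition of size $s$ with at least $\alpha$ times the best gain for that size, for any constant $\alpha>1-1/e$;
\item there is a constant $c<1$ such that approximating the optimal gain within the ratio $c$ is NP-hard, even if every agent values three objects at $1$ and all others at $0$.
\end{enumerate}
\end{thm}
\begin{proof}
a) Let $C_1,\dots,C_q$ be sets with union $\{1,\dots,d\}$. Put
\[
K=d^2+1,\quad H=K+d,\quad W=dH,\quad \ell=2(W+q),\quad n=\ell^2,\quad m=d+1 .
\]
Agent $i\le q$ values the objects in $C_i$ at $1$ and object $d+1$ at $K$. All other valuations are $0$. Let $A^*\subseteq\{1,\dots,q\}$ index a minimum cover, of size $\kappa\le d$. Then
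\begin{equation}
\label{weight}
\sum_{i\in A^*}w_i\le\kappa K+d^2,
\end{equation}
and the right side is at most $W$ and less than $(\kappa+1)K$. For $\kappa\le x\le n-q$, let $S_x$ consist of $A^*$ and $x-\kappa$ agents with zero valuations. Then $F(S_x)=H$ and $D(S_x)\ge xH-W$.

If the sets of the members of $S$ do not form a cover, then $D(S)\le s(H-1)$. Since $\ell>2W\ge H+W$,
\begin{align*}
(n-s)D(S)&\le\frac{n^2}4(H-1)<\frac n2\Big(\frac n2H-W\Big),\\
\frac{n-s}sD(S)&\le n(H-1)<(n-\ell)\Big(H-\frac W\ell\Big).
\end{align*}
So $S$ is worse than $S_{n/2}$ for the total gain, and worse than $S_\ell$ for the per-capita gain.

An optimal coalition $S$ therefore contains a cover, and $F(S)=H$. By Corollary \ref{explicit}, $s\le(2n+2)/3\le n-q$. If $S$ had more than $\kappa$ members in $\{1,\dots,q\}$, then $\sum_{i\in S}w_i\ge(\kappa+1)K$, and \eqref{weight} would give $D(S_s)>D(S)$. Hence $S\cap\{1,\dots,q\}$ indexes a minimum cover. The profile has polynomial size and only $d+1$ objects, which proves a).

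b) Suppose that such an algorithm exists, with $\alpha\le 1$, and fix an integer $\ell$ with $\alpha(1-1/\ell)>1-1/e$. Take an instance of Maximum Coverage with optimum $\OPT$. We use partial enumeration, as in Khuller, Moss and Naor (1999). If $h\le\ell+1$, we solve the instance by exhaustive search.

Otherwise, order the $h$ sets of an optimal solution so that each adds as many new elements as possible, and let $Z$ be the union of the first $\ell$. Each of the others has at most $\OPT/\ell$ elements outside $Z$. By trying polynomially many possibilities, we may assume that we know $\OPT$ and the first $\ell$ sets.

Let the objects be the elements outside $Z$. For each remaining given set with at most $\OPT/\ell$ elements outside $Z$, create an agent who values these elements at $1$ and the other objects at $0$. Add one agent with zero valuations, and let $s=h-\ell$, so that $s<n$. Every coalition of size $s$ satisfies
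\[
F(S)-\OPT/\ell\le D(S)/s\le F(S),
\]
and one of them has $F(S)=\OPT-|Z|$. The algorithm thus returns a coalition with $F(S)\ge\alpha(\OPT-|Z|-\OPT/\ell)$. Its sets and the first $\ell$ sets together cover at least $\alpha(1-1/\ell)\OPT$ elements. By Feige's theorem, $\mathrm P=\mathrm{NP}$.

c) Take an instance of Petrank's problem, and repeat triples until there are exactly $Bh$. Add $(B-2)h$ pairwise disjoint triples on new elements. We now have $n=2(B-1)h$ triples on $3n/2$ elements. With $\eta=\varepsilon_0/(2B-2)$, either $n/2$ triples are pairwise disjoint, or at most $(1/2-\eta)n$ are. Let the elements be the objects, and let each triple be an agent who values its elements at $1$. Writing $y=s/n$, we have
\[
v_{pc}(S)=(1-y)\,\frac{F(S)-3}n,\qquad\frac{v_g(S)}n=y(1-y)\,\frac{F(S)-3}n .
\]
In the first case, $n/2$ disjoint triples give the values $\frac34(1-\frac2n)$ and $\frac38(1-\frac2n)$.

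In the second case, list the triples of $S$ in any order. Those that bring three new elements are pairwise disjoint, so $F(S)\le2s+(1/2-\eta)n$. Hence $F(S)/n\le f_\eta(y)$, where
\[
f(y)=\min\{3y,\ 3/2\},\qquad f_\eta(y)=\min\{f(y),\ 2y+1/2-\eta\}.
\]
On $[0,1]$ the functions $(1-y)f(y)$ and $y(1-y)f(y)$ attain their maxima $3/4$ and $3/8$ only at $y=1/2$, where $f_\eta<f$. By compactness, the maxima of $(1-y)f_\eta(y)$ and $y(1-y)f_\eta(y)$ are constants strictly below $3/4$ and $3/8$. For large $n$ the two cases are therefore separated by a constant ratio.
\end{proof}

\section{Optimal Coalitions and the Shapley Value}
\label{shapley}

BDDF interpret the Shapley value $\phi(v_g)$ (Shapley, 1953) as an index of the attitude towards collusion. For one object this index is consistent with the choice of an optimal coalition, in the following sense. By their Section 4, the largest Shapley value is attained by the first or the last agent in the ranking. By their Section 5, some optimal coalition contains both of them. With two objects the relation can be reversed.

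\begin{prop}
There is a profile with five agents and two objects in which, for either criterion, one agent has a positive Shapley value and belongs to no optimal coalition, while each of the others has a negative Shapley value and belongs to some optimal coalition.
\end{prop}
\begin{proof}
Agent 1 has the valuations $(10,7)$, agents 2 and 3 have $(7,0)$, and agents 4 and 5 have $(0,7)$. If $1\in S$, then $D(S)=10(s-1)$, so $25\,v_g(S)=0,30,40,30,0$ for $s=1,\dots,5$. If $1\notin S$ and $S$ meets both $\{2,3\}$ and $\{4,5\}$, then $D(S)=7s$, so $25\,v_g(S)=42,42,28$ for $s=2,3,4$. All other coalitions gain nothing. Thus the four pairs $\{2,4\}$, $\{2,5\}$, $\{3,4\}$, $\{3,5\}$ are optimal for both criteria, and no coalition containing agent 1 is.

The value $\phi_1$ is the average, over $s=0,\dots,4$, of the mean of $v_g(S\cup\{1\})-v_g(S)$ over the subsets $S$ of $\{2,3,4,5\}$ of size $s$. The means of $25\,v_g(S)$ over these subsets are $0,0,28,42,28$. Hence $\phi_1=(100-98)/125=2/125$. The symmetries of the game permute the other four agents transitively, and the five values sum to $v_g(N)=0$. So $\phi_i=-1/250$ for $i\ne1$.
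\end{proof}

\section{Concluding Remarks}
\label{concl}

The number of objects affects the two criteria very differently. For the total gain, the bound of about $n/2$ members stays asymptotically correct as long as $m=o(n)$. For the per-capita gain, a second object already multiplies the bound $\sqrt n$ by a factor tending to $\sqrt2$.

Two questions remain open. When the size is not prescribed, applying Proposition \ref{algorithms} b) to every $s$ gives the ratio $1-1/e$, while Theorem \ref{hard} c) only excludes ratios close to $1$. We do not know the exact threshold. Moreover, we have considered a single coalition. If several form at once, each lowers the payoffs of the others, and one may ask how large the coalitions of a stable partition can be.

\appendix
\section{Appendix: Proof of Theorem \ref{main}}

Throughout, $2\le s\le n-1$, $t=\min\{m,s\}$ and $r=s-t$. We first show that the size of an optimal coalition in a nontrivial profile satisfies the stated conditions. We then show that whenever $s$ satisfies them, some nontrivial profile has an optimal coalition with at least $s$ members. These two facts prove the theorem.

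\subsection{Upper bounds}

Let $S$ be optimal, take $g$ and $u$ from Lemma \ref{average}, and put $\Lambda=L(t,r)=D(S)>0$. By optimality, $p(a,b)\le p(t,r)$ on $\mathcal R$. Define
\begin{gather*}
\beta=\Lambda-L(t-1,r)=(s+t-2)g,\qquad
\gamma=\Lambda-L(t,r-1)=(t-1)g+u,\\
\theta=1-\frac{\rho(s)}{\rho(s-1)} .
\end{gather*}
If $t\ge2$, comparison with $(t-1,r)$ gives $\beta\ge\theta\Lambda$. If $r\ge1$, comparison with $(t,r-1)$ gives $\gamma\ge\theta\Lambda$. Moreover,
\[
\Lambda=s(t-1)g+ru=\frac{t(t-1)}{s+t-2}\,\beta+r\gamma ,
\]
and the coefficient of $\beta$ or $\gamma$ vanishes when the corresponding comparison is not available. Therefore
\begin{equation}
\label{local}
\frac1\theta\ \ge\ \frac{t(t-1)}{s+t-2}+r\ =\ \frac{s^2-2s+t}{s+t-2}.
\end{equation}
For the total gain, $1/\theta=n-s+1$, and \eqref{local} is equivalent to \eqref{total}. For the per-capita gain, $1/\theta=s(n-s+1)/n$, and \eqref{local} is equivalent to $nt(s-1)\ge s(s-1)(s+t-2)$, that is, to \eqref{pc1}.

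It remains to prove \eqref{pc2} for the per-capita gain. It is trivial if $r=0$. If $r\ge1$, the identity $\Lambda=s\gamma-tu$ gives
\[
tu=s\gamma-\Lambda\ge(s\theta-1)\Lambda=\frac{s-1}{n-s+1}\,\Lambda>0 .
\]
Hence, for $1\le x\le r+1$,
\[
u\,\frac{(n-x)(x-1)}x=p(1,x-1)\le p(t,r)=\frac{n-s}s\,\Lambda\le u\,t\,\frac{(n-s)(n-s+1)}{s(s-1)} .
\]
Dividing by $u>0$ yields \eqref{pc2}.

\subsection{Extremal profiles for the total gain}

Assume \eqref{total}, or equivalently \eqref{local} with $1/\theta=n-s+1$. In particular $r+s\le n+1$, and so $2r\le n$. Choose $g=1$ and $u=s-1$. Then $0\le g\le u$ and $L(t,r)=s^2-2s+t>0$. By Lemma \ref{construct}, it is enough to show that $(t,r)$ maximizes $p$ on $\mathcal R$.

Let $P(x)$ be the maximum of $p(a,b)$ over the points of $\mathcal R$ with $a+b=x$. We show that $P$ is nondecreasing on $\{1,\dots,s\}$. The function $L(a,x-a)$ is affine in $a$ with slope $x-s+1$, which is nonpositive for $x<s$. For $x=s$ there is only one point. So the maximum is attained at the least admissible $a$, namely $a=\max\{1,x-r\}$, and
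\[
P(x)=\begin{cases}
(s-1)(n-x)(x-1)&\mbox{if }1\le x\le r+1,\\
(n-x)\,Q(x)&\mbox{if }r+1\le x\le s,
\end{cases}
\]
where $Q(x)=x(x-r-1)+r(s-1)$.

For $2\le x\le r+1$ we have $P(x)-P(x-1)=(s-1)(n-2x+2)\ge0$, because $2r\le n$. For $r+2\le x\le s$ the increment $P(x)-P(x-1)$ equals
\[
\Delta(x)=(n-x+1)(2x-r-2)-Q(x).
\]
This is a concave quadratic polynomial in $x$, and
\begin{align*}
\Delta(r+1)&=r(n+1-r-s)\ge0,\\
\Delta(s)&=(n-s+1)(s+t-2)-(s^2-2s+t)\ge0,
\end{align*}
the last inequality being \eqref{local}. So $\Delta\ge0$ on $[r+1,s]$, which completes the proof of part a).

\subsection{Extremal profiles for the per-capita gain}

Assume \eqref{pc1} and \eqref{pc2}. Since $t\le s$, inequality \eqref{pc1} implies $s\le n/2+1$. Hence $(n-a)(a-1)$, whose increments are $n-2a+2$, is nondecreasing for $a=1,\dots,s$. We distinguish three cases.

\begin{description}
\item[Case 1:] $r=0$. Take $g=u=1$. Then $p(a,0)=(n-a)(a-1)$ is positive and maximal at $a=t=s$, and Lemma \ref{construct} applies.

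\item[Case 2:] $s(s-1)\le n$. Let $v_{11}=1$ and let all other valuations be $0$. Coalitions without agent 1 gain nothing. A coalition of size $x$ that contains agent 1 has $\rho(x)D=n+1-x-n/x$. The increments $n/(x(x-1))-1$ are nonnegative for $2\le x\le s$, so some optimal coalition has at least $s$ members.

\item[Case 3:] $r\ge1$ and $s(s-1)>n$. Here \eqref{pc1} forces $t\ge2$. Choose
\[
u=1,\qquad\gamma=\frac{tn}{s(s-1)},\qquad g=\frac{\gamma-1}{t-1}.
\]
Since $\gamma<t$, we have $g<1$, while \eqref{pc1} says that $g\ge1/(s-1)$. So $0\le g\le u$. Furthermore,
\[
p(t,r)=\frac{n-s}s\,(s\gamma-t)=t\,\frac{(n-s)(n-s+1)}{s(s-1)}>0 .
\]
On each line $a+b=x$ the function $p$ is affine. It therefore suffices to prove $p(a,b)\le p(t,r)$ on the four sides of $\mathcal R$. We write $x=a+b$.
\begin{enumerate}[i)]
\item On the side $a=1$, the required inequality is \eqref{pc2}.
\item On the side $a=t$, we have $p=(n-x)(\gamma-t/x)$. The increment from $x-1$ to $x$ is $tn/(x(x-1))-\gamma$. It is nonnegative for $x\le s$, as required. It vanishes for $x=s$, so $p(t,r-1)=p(t,r)$.
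\item On the side $b=0$, we have $p(a,0)=(n-a)(a-1)g\le p(t,0)$, and ii) applies to $(t,0)$.
\item On the side $b=r$, we have $p=(n-x)\big((x-r-1)g+r/x\big)$. For $r+2\le x\le s$, the increment from $x-1$ to $x$ is
\[
\delta(x)=(n-2x+r+2)\,g-\frac{nr}{x(x-1)},
\]
which is concave in $x$. By ii),
\[
\delta(s)=p(t,r-1)-p(t-1,r)=\rho(s-1)\big((s-1)g-1\big)\ge0 .
\]
So the values of $x$ with $\delta(x)\ge0$ form an interval that ends at $s$. All negative increments thus come before the nonnegative ones, and the maximum along this side is attained at $(1,r)$ or at $(t,r)$. The point $(1,r)$ is covered by i).
\end{enumerate}
Lemma \ref{construct} applies again.
\end{description}
This proves part b). \qed

\section*{References}
\begin{verse}

Briata, F., Dall'Aglio, A., Dall'Aglio, M. and Fragnelli, V. (2017). \textit{The Shapley Value in the Knaster Gain Game}, Annals of Operations Research, 259, 1--19. arXiv:1602.08068.

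Briata, F., Dall'Aglio, M. and Fragnelli, V. (2012). \textit{Dynamic Collusion and Collusion Games in Knaster's Procedure}, AUCO Czech Economic Review, 6, 199--208.

Corradi, C. and Corradi, V. (2011). \textit{Strategic Manipulations and Collusions in Knaster Procedure: A Comment}, Mathematical Methods in Economics and Finance, 5/6, 15--18.

Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S. and Wahlstr\"om, M. (2016). \textit{On Problems as Hard as CNF-SAT}, ACM Transactions on Algorithms, 12, Article 41.

Feige, U. (1998). \textit{A Threshold of $\ln n$ for Approximating Set Cover}, Journal of the ACM, 45, 634--652.

Feige, U., Mirrokni, V.S. and Vondr\'ak, J. (2011). \textit{Maximizing Non-monotone Submodular Functions}, SIAM Journal on Computing, 40, 1133--1153.

Fragnelli, V. and Marina, M.E. (2009). \textit{Strategic Manipulations and Collusions in Knaster Procedure}, AUCO Czech Economic Review, 3, 143--153.

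Huang, H., Tao, B., Yang, M. and Zhou, S. (2025). \textit{Incentive Analysis of Collusion in Fair Division}, arXiv:2510.01689.

Khuller, S., Moss, A. and Naor, J. (1999). \textit{The Budgeted Maximum Coverage Problem}, Information Processing Letters, 70, 39--45.

Knaster, B. (1946). \textit{Sur le Probl\`eme du Partage Pragmatique de H. Steinhaus}, Annales de la Soci\'et\'e Polonaise de Math\'ematique, 19, 228--230.

Nemhauser, G.L., Wolsey, L.A. and Fisher, M.L. (1978). \textit{An Analysis of Approximations for Maximizing Submodular Set Functions I}, Mathematical Programming, 14, 265--294.

Petrank, E. (1994). \textit{The Hardness of Approximation: Gap Location}, Computational Complexity, 4, 133--157.

Shapley, L.S. (1953). \textit{A Value for n-person Games}, in Kuhn, H.W. and Tucker, A.W. (eds.), \textit{Contributions to the Theory of Games II}, Princeton, Princeton University Press, 307--317.

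\end{verse}

\end{document}
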